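\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\chf}{\mathbf{1}}
\newcommand{\half}{\tfrac12}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Insider trading with an endogenous random horizon]{Insider trading with an endogenous random horizon and finitely many payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Kyle's model in continuous time when the hazard rate of the public announcement depends on both the payoff and the current price, so that the insider's orders affect the lifetime of her information. The payoff vector takes finitely many values, and the hazard rate is any strictly positive function that is twice continuously differentiable in the price. We prove that an equilibrium exists. Among all path-dependent pricing rules with quotes in the convex hull of the payoffs, exactly one occurs in equilibrium. It is the unique minimiser of the insider's expected profit, and it is a time-homogeneous function of her continuation values. Two conclusions known for an independent announcement date can fail. First, the insider's trades need not be inconspicuous, and we compute the expected order flow. Second, the pre-announcement price need not converge to the payoff. It does so when the payoff is an extreme point of the support, but we construct a three-point example in which, in every equilibrium, it almost surely fails to do so for the middle value.
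\end{abstract}
\maketitle

\section{Introduction}
In the model of Kyle \cite{K}, developed in continuous time by Back \cite{B}, a risk-neutral insider knows the payoff of an asset and hides her orders among those of noise traders. Competitive market makers observe the total order flow and quote the conditional expectation of the payoff. The insider's advantage lasts until a fixed date, when the payoff is announced.

Back and Baruch \cite{BB} replaced this date by an independent exponential time and solved the model for a Bernoulli payoff. Caldentey and Stacchetti \cite{CS} studied a random deadline when the value follows a Brownian motion. \c{C}etin \cite{C} solved the model of \cite{BB} explicitly and extended it to a large class of continuous distributions. In his equilibria the insider is {\em inconspicuous}, meaning that the market makers expect her to trade at rate zero, and the price quoted in the absence of an announcement converges to the payoff. He closes by asking what becomes of these conclusions, and of the second in particular, when the announcement date depends on the other variables of the model.

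Some forms of dependence have been studied. In Campi and \c{C}etin \cite{CC} the insider knows a default time that determines the payoff. Corcuera and Di Nunno \cite{CN} give conditions for optimality when the release time is predictable for the insider and when it is not. Other channels of feedback are considered by Noh \cite{N}, whose uninformed traders react to the price, and by Qiao and Xia \cite{QX}, whose insider faces a legal risk that depends on her trades. We know of no earlier existence result for a market in which the timing of the announcement responds to both the price and the payoff.

This is the case we treat. When the payoff is $v_i$ and the price is $p$, the announcement arrives at rate $r_i(p)$. For instance, a firm may disclose sooner when it is undervalued, or a large mispricing may attract the research that uncovers it. Three difficulties appear together. Silence is informative, insiders with different information discount the future differently, and each of them controls her discount rate through the price. The usual construction, in which the insider steers a given one-dimensional diffusion to a target, is no longer available.

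We allow any number of assets. We assume that the payoff takes finitely many values, that the functions $r_i$ are strictly positive and $C^2$, and that quotes lie in the convex hull of the payoffs. No smallness or monotonicity condition is placed on the feedback. Theorem \ref{t:exist} shows that an equilibrium exists. The market makers keep track of one continuation value $J^i$ for each possible payoff. This vector solves an autonomous SDE on the boundary of a convex set, driven by the order flow, and the price is a fixed function of it. Theorem \ref{t:unique} shows that every equilibrium, Markovian or not, has this pricing rule, and that any other rule concedes strictly more to the insider.

We can then answer the question of \cite{C} for this class of markets. In every equilibrium the expected rate of informed trading is
\[
-\sum_i\pi^i_tJ^i_t\,\nabla r_i(P_t),
\]
where $\pi$ is the market makers' posterior and $P$ is the price (Corollary \ref{c:flow}). Thus the insider leans, on average, towards prices that postpone the announcement. Predictable order flow is known to arise from the risk aversion of market makers \cite{CD}, but here all agents are risk neutral. The price converges to the payoff, at an exponential rate, whenever the payoff is an extreme point of the support (Theorem \ref{t:vertex}). This covers all Bernoulli payoffs. With three values convergence can fail in every equilibrium (Theorem \ref{t:example}).

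Our method is to solve first the problem of an insider who can commit to the way she releases her information. Its first-order conditions turn out to be the equilibrium conditions, once the shadow cost of moving the price is added to the order flow as a drift. Several ingredients are borrowed. With an exogenous horizon, variational problems of this kind appear in De Meyer \cite{DM2}, Back et al. \cite{BCEL} and Ekren et al. \cite{ENV}. The splitting of beliefs is due to Aumann and Maschler \cite{AM}. Vectors of continuation values serve as state variables in the dual game of De Meyer \cite{DM1}, and they move on the boundary of a convex set in Sannikov \cite{S}. We also use the adjoint calculation of the stochastic maximum principle and the coupling of Yamada and Watanabe. The new obstacle is that the insider's profit is not convex in the pricing rule, so that convex duality does not apply. Propositions \ref{p:adjoint}, \ref{p:rigid} and \ref{p:lower} take its place.

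Section \ref{s:setup} describes the market. Section \ref{s:eq} proves existence and uniqueness and computes the order flow. Section \ref{s:limit} studies the convergence of the price, and Section \ref{s:conc} concludes. Two proofs are deferred to the appendices.

\section{The setup}\label{s:setup}
There are $d\geq1$ risky assets and the interest rate is zero. The vector of payoffs, $\Gamma$, is announced at a random time $\tau$. The following is assumed throughout.

\begin{assumption}\label{a:main}
$\Gamma$ takes the distinct values $v_1,\dots,v_n\in\bbR^d$ with probabilities $\nu_1,\dots,\nu_n>0$. Their convex hull $K$ has non-empty interior. The functions $r_1,\dots,r_n$ are strictly positive and $C^2$ in a neighbourhood of $K$.
\end{assumption}

The condition on $K$ says only that no non-zero portfolio is riskless. Fix constants such that $0<r_-\leq r_i\leq r_+$ and $|\nabla r_i|\leq\gamma$ on $K$. We write $|\cdot|$ for the Euclidean norm and $\|x\|=\sum_i|x_i|$ for $x\in\bbR^n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

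The market has three kinds of participants.
\begin{itemize}
\item[i)] Noise traders have cumulative demand $B$, a standard $d$-dimensional Brownian motion independent of $\Gamma$.
\item[ii)] A risk-neutral insider knows $\Gamma$, observes the order flow and trades at rate $\alpha$. We say that she is of {\em type} $i$ if $\Gamma=v_i$.
\item[iii)] Competitive market makers observe $X=B+\int_0^\cdot\alpha_tdt$ and the announcement. They quote $P_t$ before $\tau$ and $\Gamma$ from $\tau$ onwards.
\end{itemize}
As in \cite{C}, the processes $X$, $P$ and $\alpha$ are defined for all times, as if no announcement were made. We realise $X$ as the coordinate process on $C(\bbR_+,\bbR^d)$, with natural filtration $(\cF^X_t)$ and Wiener measure $\bbW$. Every law of $X$ that occurs below is absolutely continuous with respect to $\bbW$ on each $\cF^X_t$, so versions of adapted processes may be chosen freely.

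\begin{definition}
A pricing rule is a $K$-valued $(\cF^X_t)$-progressive process $P$. Rules that agree $dt\otimes\bbW$-a.e. are identified.
\end{definition}

Given $P$, put
\[
D^i_t=\exp\Big(-\int_0^tr_i(P_s)ds\Big).
\]
On $[\Gamma=v_i]$ the announcement is made when $D^i$ falls below an independent uniform random variable on $(0,1)$. Thus $D^i_t$ is the probability of $[\tau>t]$ given $X$ and $\Gamma=v_i$.

\begin{definition}
A strategy is a law $\bbP$ for $X$ together with a progressive process $\alpha$ such that, under $\bbP$, $\int_0^t|\alpha_s|^2ds<\infty$ for all $t$ and $X-\int_0^\cdot\alpha_sds$ is a standard Brownian motion. It is admissible for type $i$ if $\bbE\int_0^\infty D^i_t|\alpha_t|dt<\infty$. Its expected profit is then
\[
\bbE\int_0^\infty D^i_t(v_i-P_t)\cdot\alpha_t\,dt,
\]
and $V_i(P)\in[0,\infty]$ denotes the supremum of this quantity over admissible strategies.
\end{definition}

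Admissibility means that the expected volume traded before $\tau$ is finite. Private randomisation would add nothing, since replacing $\alpha$ by its optional projection on the filtration of $X$ preserves both the law of $X$ and the profit.

We use the following standard facts (see \cite[Chapters 6 and 7]{LS} and \cite{F}). Strategies correspond to non-negative $\bbW$-martingales $L$ with $L_0=1$, through $d\bbP=L_td\bbW$ on $\cF^X_t$ and $dL=L\alpha\cdot dX$. For $s<t$,
\begin{equation}\label{e:entropy}
\half\bbE\Big[\int_s^t|\alpha_u|^2du\,\Big|\,\cF^X_s\Big]=\bbE\Big[\log\frac{L_t}{L_s}\,\Big|\,\cF^X_s\Big]\leq\log\bbE^{\bbW}\Big[\frac{L_t^2}{L_s^2}\,\Big|\,\cF^X_s\Big],
\end{equation}
where the last step is Jensen's inequality. Moreover, if $X=B+\int_0^\cdot\beta_sds$ on any filtered space, then the relative entropy of its law on $[0,t]$ with respect to $\bbW$ is at most half the expectation of $\int_0^t|\beta_s|^2ds$.

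Suppose that type $i$ uses the strategy $(\bbP^i,\alpha^i)$, with density $L^i$. By Bayes' rule the probability of $[\Gamma=v_i]$ given $\cF^X_t$ and $[\tau>t]$ is proportional to
\[
\ell^i_t:=\nu_iL^i_tD^i_t.
\]

\begin{definition}
A pricing rule $P$ and strategies $(\bbP^i,\alpha^i)_{i\leq n}$ form an equilibrium if
\begin{enumerate}
\item for each $i$, the strategy $(\bbP^i,\alpha^i)$ is admissible for type $i$ and attains $V_i(P)$;
\item $P_t$ is the expectation of $\Gamma$ given $\cF^X_t$ and $[\tau>t]$, that is,
\begin{equation}\label{e:rational}
\sum_i\ell^i_t(v_i-P_t)=0,\qquad dt\otimes\bbW\mbox{-a.e.}
\end{equation}
\end{enumerate}
\end{definition}

The insider's problem is governed by the linear equations
\begin{equation}\label{e:J}
dJ^i_t=r_i(P_t)J^i_t\,dt+(P_t-v_i)\cdot dX_t,\qquad i=1,\dots,n.
\end{equation}

\begin{proposition}\label{p:insider}
Let $P$ be a pricing rule and let $J$ solve \eqref{e:J} with $J_0=z$. An admissible strategy of type $i$ earns $z_i-\lim_{t\to\infty}\bbE[D^i_tJ^i_t]$. Moreover, $V_i(P)\leq z_i$ if and only if $J^i\geq0$, $\bbW$-a.s.
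\end{proposition}
\begin{proof}
We have
\begin{equation}\label{e:DJ}
D^i_tJ^i_t=z_i-\int_0^tD^i_s(v_i-P_s)\cdot dX_s.
\end{equation}
The integrand is bounded, so the expected profit up to time $t$ is $z_i-\bbE[D^i_tJ^i_t]$. This gives the first claim and the sufficiency of $J^i\geq0$. If $A=[J^i_t<0]$ has positive Wiener measure, then $\bbW(\cdot|A)$ is a strategy with no trading after $t$. It is admissible by \eqref{e:entropy}, and it earns more than $z_i$.
\end{proof}

The market makers therefore have to quote in such a way that $J$ stays non-negative. The next section finds the smallest initial values from which this can be done.

\section{The value of information and the equilibrium}\label{s:eq}
\subsection{The problem with commitment}
For $x\in\bbR^n_+\setminus\{0\}$ define
\[
p(x)=\frac{\sum_ix_iv_i}{\|x\|},\qquad R(x)=\big(r_i(p(x))x_i\big)_{i\leq n},
\]
and set $R(0)=0$. The map $R$ is positively homogeneous with a bounded derivative, so it is Lipschitz on $\bbR^n_+$.

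In an equilibrium $\ell+\int_0^\cdot R(\ell_t)dt$ is a $\bbW$-martingale, and $d[\ell^i,X]=\ell^i\alpha^idt$. The insider's ex ante profit is thus the $\bbW$-expectation of $\sum_i\int(v_i-p(\ell))\cdot d[\ell^i,X]$. This suggests maximising such an expression over all evolutions of the market makers' beliefs, without regard to the incentives of the individual types.

Let $(\Omega,\cF,(\cF_t),Q)$ be any filtered probability space that satisfies the usual conditions and carries a standard $d$-dimensional $(\cF_t)$-Brownian motion $B$. We write $E$ for expectation under $Q$, and we allow $\cF_0$ to be non-trivial.

\begin{definition}
A belief process is a bounded, c\`adl\`ag, adapted, $\bbR^n_+$-valued process $\rho$ such that $\|\rho\|$ is bounded away from zero on bounded time intervals and
\[
M_t:=\rho_t+\int_0^tR(\rho_s)ds
\]
is a martingale. It is a plan from $x\neq0$ if $E\rho_0=x$ and $\|M_t\|=\|x\|$ for all $t\geq0$. The probability space and $B$ are part of the plan.
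\end{definition}

The martingale condition says equivalently that each $\rho^i/D^i$ is a martingale, where $D^i$ is computed from the price $p(\rho)$. Write $\pi=\rho/\|\rho\|$ and $d[\rho^i,B]_t=\sigma^i_tdt$. Then $E\int_0^t|\sigma^i_s|^2ds\leq E(M^i_t-M^i_0)^2$. The gain up to time $t$ is
\[
G_t(\rho)=\int_0^t\sum_i(v_i-p(\rho_s))\cdot\sigma^i_s\,ds.
\]
For a plan we have $\sum_i\sigma^i=0$ and $e^{-r_+t}\|x\|\leq\|\rho_t\|\leq e^{-r_-t}\|x\|$. Hence $EG_t(\rho)=\sum_iv_i\cdot E[M^i_tB_t]$, and as $t\to\infty$ this converges to
\begin{equation}\label{e:g}
g(\rho):=E\int_0^\infty\sum_iR_i(\rho_t)\,v_i\cdot B_t\,dt.
\end{equation}
Let $U(x)$ be the supremum of $g$ over all plans from $x$, and let $U(0)=0$.

Belief processes can be specified by their terminal values.

\begin{lemma}\label{l:backward}
Let $\chi$ be a bounded, $\cF_t$-measurable, $\bbR^n_+$-valued random variable with $\|\chi\|$ bounded away from zero. There is a unique belief process on $[0,t]$ with $\rho_t=\chi$. It satisfies $E[\chi|\cF_s]\leq\rho_s\leq e^{r_+t}E[\chi|\cF_s]$ componentwise, and the map $\chi\mapsto\rho$ is Lipschitz for the supremum norms.
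\end{lemma}
\begin{proof}
The equation to be solved is $\rho_s=E[\chi+\int_s^tR(\rho_u)du|\cF_s]$. Since $R$ is Lipschitz and preserves $\bbR^n_+$, Picard iteration and Gronwall's inequality give existence, uniqueness, the lower bound and the Lipschitz dependence. The upper bound holds because $\rho^i/D^i$ is a martingale.
\end{proof}

The next lemma is proved in Appendix \ref{a:U}. Its last part says that pooling two beliefs is strictly valuable whenever they give different prices.

\begin{lemma}\label{l:U}
\begin{enumerate}
\item $U$ is positively homogeneous, superadditive and upper semicontinuous, and $0\leq U(x)\leq C\|x\|$. In particular it is concave and non-decreasing in each coordinate. There is an optimal plan from each $x\neq0$.
\item For every belief process on $[0,t]$,
\begin{equation}\label{e:dpp}
U(E\rho_0)\geq E[G_t(\rho)+U(\rho_t)].
\end{equation}
Equality holds if $\rho$ is the restriction of an optimal plan.
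\item There is $c>0$ such that, for all probability vectors $x$ and $y$,
\[
U(x+y)\geq U(x)+U(y)+c|p(x)-p(y)|^2.
\]
\end{enumerate}
\end{lemma}

Consider the closed convex set
\[
\cJ=\{z\in\bbR^n:\ x\cdot z\geq U(x)\mbox{ for all }x\in\bbR^n_+\}\subset\bbR^n_+.
\]
We say that $z$ {\em supports} $x$ if $z\in\cJ$ and $x\cdot z=U(x)$. By homogeneity this means that $z$ is a supergradient of $U$ at $x$. Hence every $x$ with positive coordinates is supported by some $z$. By upper semicontinuity, the boundary $\partial\cJ$ consists of those $z$ that support some probability vector.

\begin{corollary}\label{c:h}
There is a function $h:\partial\cJ\to K$, H\"older continuous with exponent $1/2$, such that $h(z)=p(\pi)$ whenever $z$ supports the probability vector $\pi$.
\end{corollary}
\begin{proof}
Let $z$ support $\pi$ and let $z'$ support $\pi'$. Since $(\pi+\pi')\cdot z\geq U(\pi+\pi')$, Lemma \ref{l:U}(3) gives
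\[
c|p(\pi)-p(\pi')|^2\leq\pi'\cdot z-U(\pi')=\pi'\cdot(z-z')\leq\|z-z'\|.\qedhere
\]
\end{proof}

\subsection{The continuation values}
One identity will be used repeatedly. Let $\rho$ be a belief process, let $X=B+\int_0^\cdot\beta_tdt$, and let $J$ solve \eqref{e:J} for some $K$-valued $(\cF_t)$-progressive process $P$. With $\theta=P-p(\rho)$, integration by parts gives
\begin{equation}\label{e:product}
\begin{split}
d(\rho\cdot J)={}&-dG(\rho)+J\cdot dM+\|\rho\|\,\theta\cdot dB\\
&+\Big\{\sum_i\rho^iJ^i\big(r_i(P)-r_i(p(\rho))\big)+\theta\cdot\Big(\|\rho\|\beta+\sum_i\sigma^i\Big)\Big\}dt.
\end{split}
\end{equation}
The two stochastic integrals are martingales if $E\sup_{s\leq t}|J_s|^2<\infty$ for every $t$. In the next proposition we choose $\beta$ so that the expression in braces vanishes to first order at an optimal plan.

\begin{proposition}\label{p:adjoint}
Let $z$ support $x\neq0$, let $\rho$ be an optimal plan from $x$, and put $P=p(\rho)$. Let $J$ be the solution of the linear system formed by \eqref{e:J}, $J_0=z$ and
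\begin{equation}\label{e:m}
X_t=B_t+\int_0^tm_sds,\qquad m_t=-\sum_i\pi^i_tJ^i_t\,\nabla r_i(P_t).
\end{equation}
Then, for each $t$, $J_t$ supports $\pi_t$ almost surely. Consequently $J_t\in\partial\cJ$ and $P_t=h(J_t)$, and both $\pi\cdot J$ and $m$ are bounded by constants that do not depend on time.
\end{proposition}
\begin{proof}
The system has bounded coefficients, so it has a unique solution, and $\sup_{s\leq t}|J_s|$ is square integrable. Fix $t$. By \eqref{e:product} with $\theta=0$ and the case of equality in \eqref{e:dpp},
\begin{equation}\label{e:mean}
E[\rho_t\cdot J_t]=U(x)-EG_t(\rho)=EU(\rho_t).
\end{equation}

Fix $y\in\bbR^n_+$ and $A\in\cF_t$. For $0<\eps<1$ let $\rho^\eps$ be the belief process on $[0,t]$ with terminal value $\rho_t+\eps y\chf_A$. By Lemma \ref{l:backward}, the processes $M^\eps-M$, $\pi^\eps-\pi$ and $\theta:=P-p(\rho^\eps)$ are bounded by $C\eps$. Since $\sum_i\sigma^i=0$, it follows that $E\int_0^t|\sum_i\sigma^{\eps,i}_s|^2ds\leq C\eps^2$.

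Apply \eqref{e:product} to $\rho^\eps$ and $J$. By Taylor's formula and the definition of $m$, the expression in braces equals
\[
\|\rho^\eps\|\sum_i(\pi^{\eps,i}-\pi^i)J^i\,\theta\cdot\nabla r_i(P)+\theta\cdot\sum_i\sigma^{\eps,i}+O(|J||\theta|^2).
\]
Its integral has expectation $O(\eps^2)$. Using $z\in\cJ$, then \eqref{e:dpp}, and then superadditivity, we obtain
\begin{align*}
E[\rho^\eps_t\cdot J_t]&\geq z\cdot E\rho^\eps_0-EG_t(\rho^\eps)-C\eps^2\\
&\geq EU(\rho^\eps_t)-C\eps^2\geq EU(\rho_t)+\eps U(y)Q(A)-C\eps^2.
\end{align*}
Subtract \eqref{e:mean}, divide by $\eps$ and let $\eps\to0$. This gives $E[\chf_A\,y\cdot J_t]\geq U(y)Q(A)$ for every $A\in\cF_t$. Thus, almost surely, $y\cdot J_t\geq U(y)$ for all rational $y$, and hence for all $y$ by the monotonicity of $U$. So $J_t\in\cJ$, and \eqref{e:mean} forces $\rho_t\cdot J_t=U(\rho_t)$. Finally, $J\geq0$ gives $|m|\leq\gamma\,\pi\cdot J=\gamma U(\pi)\leq C$.
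\end{proof}

At this stage the price may depend on randomness other than $X$. The next result will remove that possibility, and it is also the source of uniqueness.

\begin{proposition}\label{p:rigid}
In the setting of Proposition \ref{p:adjoint}, let $P'$ be a $K$-valued progressive process. Let $J'$ solve \eqref{e:J} with $P'$ in place of $P$, with the same $X$ and with $J'_0=z$. If $J'$ stays in $\cJ$ on $[0,T]$, then $J'=J$ on $[0,T]$ and $P'=P$ a.e. on $[0,T]$.
\end{proposition}
\begin{proof}
Put $\theta=P'-P$, $\delta=J'-J$ and $\Delta=\rho\cdot\delta$. Then $\Delta_0=0$. Also $\Delta_t=\rho_t\cdot J'_t-U(\rho_t)\geq0$ a.s. for each $t\leq T$, so $\Delta\geq0$ on $[0,T]$ by right continuity. By stopping we may assume that $J$ and $J'$ are bounded. The constants below may depend on this bound and on $T$.

Subtracting two instances of \eqref{e:product} gives $d\Delta=\mu\,dt+\delta\cdot dM+\|\rho\|\theta\cdot dB$, where
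\begin{align*}
\mu&=\sum_i\rho^i\delta^i\big(r_i(P')-r_i(P)\big)+\sum_i\rho^iJ^i\big(r_i(P')-r_i(P)-\theta\cdot\nabla r_i(P)\big)\\
&\leq C(|\theta|^2+|\delta|^2).
\end{align*}
The continuous martingale part of $\Delta$ has at least the quadratic variation of its projection on $B$. Writing $|\sigma|^2=\sum_i|\sigma^i|^2$, we therefore have
\[
d[\Delta]^c\geq\Big|\|\rho\|\theta+\sum_i\delta^i\sigma^i\Big|^2dt\geq\big(\half\|\rho\|^2|\theta|^2-|\sigma|^2|\delta|^2\big)dt.
\]
Let $F(u)=1-e^{-ku}$. In It\^o's formula for $F(\Delta)$ the jump correction is non-positive, because $F$ is concave. Since $\Delta$ is bounded and $\|\rho\|$ is bounded below, a large enough $k$ yields, up to a local martingale,
\[
dF(\Delta)\leq\big\{-c|\theta|^2+C(1+|\sigma|^2)|\delta|^2\big\}dt.
\]
By \eqref{e:J} we also have $d|\delta|^2\leq C(|\theta|^2+|\delta|^2)dt$ up to a local martingale.

Put $H=F(\Delta)+c'|\delta|^2$ with $c'>0$ small, and $A_t=C'\int_0^t(1+|\sigma_s|^2)ds$ with $C'$ large. The last two inequalities show that
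\[
e^{-A_t}H_t+\frac c2\int_0^te^{-A_s}|\theta_s|^2ds
\]
is a local supermartingale. It is non-negative and starts from zero, so it vanishes.
\end{proof}

We next show that a burst of orders in a suitable direction makes the continuation values of all types but one large. When $\pi\cdot J$ is bounded, this concentrates the posterior on the remaining type.

\begin{lemma}\label{l:push}
Let $v_k$ be a vertex of $K$, let $a,b,N>0$ and let $\eta\in(0,1]$. There is $c>0$ with the following property. If $X=B+\int_0^\cdot\beta_sds$ with $|\beta|\leq b$, if $P$ is $K$-valued and progressive, and if $J$ is a non-negative solution of \eqref{e:J}, then for every $t$
\[
Q\Big(\min_{i\neq k}J^i_{t+\eta}\geq N\,\Big|\,\cF_t\Big)\geq c\qquad\mbox{on }[J^k_t\leq a].
\]
\end{lemma}
\begin{proof}
Choose $\xi\in\bbR^d$ with $\xi\cdot(v_k-v_i)\geq1$ for all $i\neq k$. Change the measure on $[t,t+\eta]$ so that $dX=dB'+N'\eta^{-1}\xi\,ds$ there, where $B'$ is a Brownian motion and $N'>0$. Since $\xi\cdot(P-v_k)\leq0$, the process $D^kJ^k$ is now a supermartingale on this interval. On $[J^k_t\leq a]$, Markov's inequality shows that, with conditional probability at least $1/2$,
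\[
\int_t^{t+\eta}J^k_sds\leq4ae^{r_+}\qquad\mbox{and}\qquad|B'_{t+\eta}-B'_t|\leq2\sqrt d.
\]
We have $d(J^i-J^k)\geq-r_+J^kds+(v_k-v_i)\cdot dX$. On the above event, therefore,
\[
J^i_{t+\eta}\geq N'-a-4ar_+e^{r_+}-2\sqrt d\,\operatorname{diam}K,\qquad i\neq k.
\]
This exceeds $N$ if $N'$ is large. The density of the change of measure has a conditional second moment bounded in terms of $b$, $N'$, $\xi$ and $\eta$, so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{l:diff}
If $z$ and $z'$ both support $x$, then $z_i=z'_i$ whenever $x_i>0$. In particular, $U$ is differentiable at $\nu$.
\end{lemma}
\begin{proof}
Plans from $x$ give no weight to the types with $x_i=0$, and the interior of $K$ has not been used so far. We may thus discard these types. The claim is trivial if only one type remains.

Otherwise take an optimal plan from $x$, and let $(J,m)$ and $(J',m')$ be given by Proposition \ref{p:adjoint} for $z$ and $z'$. The difference $\delta=J'-J$ satisfies $\pi\cdot\delta=0$ and
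\begin{equation}\label{e:delta}
d\delta^i=\big\{r_i(P)\delta^i+(P-v_i)\cdot(m'-m)\big\}dt.
\end{equation}
So $\delta$ is bounded and Lipschitz on bounded time intervals, with deterministic constants.

Let $v_k$ be a vertex and fix $t$. On the event in Lemma \ref{l:push} we have $1-\pi^k_{t+\eta}\leq C/N$. Together with $\pi\cdot\delta=0$ this gives $|\delta^k_{t+\eta}|\leq C/N$, and so $|\delta^k_t|\leq C(\eta+1/N)$. The event has positive probability given $\cF_t$, and $\delta^k_t$ is $\cF_t$-measurable. Hence the last bound holds almost surely. As $\eta$ and $N$ are arbitrary, $\delta^k\equiv0$.

By \eqref{e:delta}, $(P-v_k)\cdot(m'-m)=0$ a.e. for every vertex $v_k$. Taking convex combinations, the same holds for every $v_i$. Thus $\delta^i=\delta^i_0/D^i$, and
\[
x_i|\delta^i_0|=|E[\rho^i_t\delta^i_t]|\leq2EU(\rho_t)\longrightarrow0\qquad\mbox{as }t\to\infty.\qedhere
\]
\end{proof}

\subsection{Existence and uniqueness}
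A plan yields an equilibrium as soon as its price and its continuation values are functionals of the order flow.

\begin{lemma}\label{l:verify}
Let $P$ be a pricing rule, and let $J\geq0$ solve \eqref{e:J} under $\bbW$ with $J_0=z$. Suppose that there are a plan $\rho$ from $\nu$ and a bounded progressive process $m$ such that, along $X=B+\int_0^\cdot m_sds$, we have $P=p(\rho)$ a.e. and $\pi\cdot J$ is bounded. Then $P$ and the laws
\[
\bbP^i(A)=E\Big[\chf_A(X)\frac{\rho^i_t}{\nu_iD^i_t}\Big],\qquad A\in\cF^X_t,
\]
form an equilibrium, and $V_i(P)=z_i$ for all $i$.
\end{lemma}
\begin{proof}
The laws are well defined because $\rho^i/D^i$ is a martingale with mean $\nu_i$. Since $m$ is bounded, the $Q$-law of $X$ has a density on $\cF^X_t$ whose second moment under $\bbW$ is at most $e^{Ct}$. The density $L^i_t$ is at most $e^{r_+t}/\nu_i$ times this one. By \eqref{e:entropy}, $\bbE^i\int_0^t|\alpha^i_s|^2ds\leq C(1+t)$, which implies admissibility. Next,
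\[
\nu_i\bbE^i[D^i_tJ^i_t]=E[\rho^i_tJ^i_t]\leq Ce^{-r_-t}.
\]
By Proposition \ref{p:insider}, the strategy earns $z_i$ and is optimal. Finally, for a.e. $t$ and all $A\in\cF^X_t$,
\[
\bbE^{\bbW}\Big[\chf_A\sum_i\ell^i_t(v_i-P_t)\Big]=E\Big[\chf_A(X)\sum_i\rho^i_t(v_i-p(\rho_t))\Big]=0.
\]
This is \eqref{e:rational}.
\end{proof}

\begin{theorem}\label{t:exist}
Under Assumption \ref{a:main}, the system
\begin{equation}\label{e:sde}
dJ^i_t=r_i(h(J_t))J^i_t\,dt+(h(J_t)-v_i)\cdot dX_t,\qquad J_0=\nabla U(\nu),
\end{equation}
has, under $\bbW$, a unique strong solution $J^*$ with values in $\partial\cJ$. There is an equilibrium with pricing rule $P^*=h(J^*)$, in which type $i$ earns $\partial_iU(\nu)$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{p:adjoint} to an optimal plan from $\nu$, with $z=\nabla U(\nu)$. The resulting pair $(X,J)$ solves \eqref{e:sde} in $\partial\cJ$. We show that $J$ is adapted to $X$ by the method of Yamada and Watanabe (see \cite[Section 5.3.D]{KS}).

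Fix $T$. Since $m$ is bounded, there is a measure $Q^T\sim Q$ under which $X$ is an $(\cF_t)$-Brownian motion on $[0,T]$. Let $\Lambda(X,\cdot)$ be the conditional law under $Q^T$ of $(J_t)_{t\leq T}$ given $(X_t)_{t\leq T}$. Under $Q^T$ the increments of $X$ on $[t,T]$ are independent of $\cF_t$. The restriction of $\Lambda(X,\cdot)$ to events up to time $t$ therefore depends only on $(X_s)_{s\leq t}$.

Enlarge $(\Omega,\cF,Q)$ by a process $J'$ whose conditional law given $\cF$ is $\Lambda(X,\cdot)$, and add its history to the filtration. By the preceding remark, the history of $J'$ up to $t$ is conditionally independent of $\cF$ given $\cF_t$. So all martingales remain martingales, and $\rho$ is still an optimal plan. The laws of $(X,J')$ and $(X,J)$ on $[0,T]$ are equivalent. Since stochastic integrals of continuous processes are limits in probability of Riemann sums, $J'$ also solves \eqref{e:sde} in $\partial\cJ$. Proposition \ref{p:rigid} gives $J'=J$ on $[0,T]$, so $\Lambda(X,\cdot)$ is a point mass almost surely.

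Thus $J=J^*(X)$ for an adapted functional $J^*$, which is a strong solution. Any other strong solution in $\partial\cJ$ agrees with $J^*$ along this $X$, by Proposition \ref{p:rigid}. It then agrees with $J^*$ $\bbW$-a.s., because the law of $X$ is locally equivalent to $\bbW$. Lemma \ref{l:verify} provides the equilibrium.
\end{proof}

For uniqueness we must show that no pricing rule, however it depends on the path, can hold the insider below $U$. The proof is in Appendix \ref{a:lower}.

\begin{proposition}\label{p:lower}
Let $P$ be any pricing rule, and let $J$ solve \eqref{e:J} under $\bbW$ from a point $z\in\bbR^n$. If $J$ stays in $\bbR^n_+$ almost surely, then it stays in $\cJ$ almost surely.
\end{proposition}

\begin{theorem}\label{t:unique}
Let Assumption \ref{a:main} hold.
\begin{enumerate}
\item Every pricing rule satisfies $\sum_i\nu_iV_i(P)\geq U(\nu)$, with equality if and only if $P=P^*$.
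\item In every equilibrium the pricing rule is $P^*$, and type $i$ earns $\partial_iU(\nu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) We may assume that $z:=(V_i(P))_{i\leq n}$ is finite. By Propositions \ref{p:insider} and \ref{p:lower}, the solution of \eqref{e:J} from $z$ stays in $\cJ$. In particular, $\nu\cdot z\geq U(\nu)$. If equality holds, then $z=\nabla U(\nu)$ by Lemma \ref{l:diff}. Evaluate $P$ along the process $X$ in the proof of Theorem \ref{t:exist}. Proposition \ref{p:rigid} then gives $P=P^*$. Conversely, $P^*$ achieves equality by Theorem \ref{t:exist}.

(2) Consider an equilibrium. Put $\pi=\ell/\|\ell\|$ where $\ell\neq0$, and $\pi=0$ elsewhere. Define
\[
\hat m_t=\sum_i\pi^i_t\alpha^i_t,\qquad Z_t=\|\ell_t\|\exp\Big(\int_0^t\sum_i\pi^i_sr_i(P_s)ds\Big).
\]
Then $dZ=Z\hat m\cdot dX$ and $Z_t\leq e^{r_+t}\sum_i\nu_iL^i_t$, so $Z$ is a $\bbW$-martingale. Let $Q$ be the law with density process $Z$. Under $Q$, the process $B=X-\int_0^\cdot\hat m_sds$ is a Brownian motion.

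Put $\rho=\ell/Z$. Each $\rho^i/D^i=\nu_iL^i/Z$ is a $Q$-martingale, because $L^i$ vanishes wherever $Z$ does. Moreover, $\|\rho\|$ is absolutely continuous, and $P=p(\rho)$ a.e. by \eqref{e:rational}. So $\rho$ is a plan from $\nu$, with $\sigma^i=\rho^i(\alpha^i-\hat m)$. Since $\sum_i\rho^i(v_i-P)=0$,
\[
EG_t(\rho)=\sum_i\nu_i\bbE^i\int_0^tD^i_s(v_i-P_s)\cdot\alpha^i_s\,ds.
\]
Letting $t\to\infty$ gives $\sum_i\nu_iV_i(P)=g(\rho)\leq U(\nu)$. Part (1) now shows that $P=P^*$, and also that $\rho$ is an optimal plan.
\end{proof}

The theorem does not assert that the insider's strategy is unique. The following relation nevertheless holds in all equilibria.

\begin{corollary}\label{c:flow}
In any equilibrium, let $\pi_t$ be the market makers' posterior given $\cF^X_t$ and $[\tau>t]$. Then $\pi_t\cdot J^*_t=U(\pi_t)$ a.s. for each $t$, and the expected rate of informed trading is the bounded process
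\begin{equation}\label{e:flow}
\sum_i\pi^i_t\alpha^i_t=-\sum_i\pi^i_tJ^{*,i}_t\,\nabla r_i(P^*_t),\qquad dt\otimes\bbW\mbox{-a.e.}
\end{equation}
It vanishes if the $r_i$ do not depend on the price. It is strictly negative if $d=1$ and $r_i'>0$ on $K$ for every $i$.
\end{corollary}
\begin{proof}
Keep the notation of the last proof. Let $(J,m)$ be given by Proposition \ref{p:adjoint} for the optimal plan $\rho$ and $z=\nabla U(\nu)$. Thus $J$ is driven by $B+\int m\,dt$, while $J^*$ is driven by $B+\int\hat m\,dt$. The difference $\delta=J^*-J$ satisfies \eqref{e:delta} with $m'=\hat m$.

By \eqref{e:product}, $\rho\cdot\delta$ is a local martingale starting from zero. It is non-negative since $J^*\in\cJ$, so it vanishes. Hence $J^*_t$ supports $\pi_t$, and Lemma \ref{l:diff} gives $\delta^i_t=0$ whenever $\pi^i_t>0$.

Let $v_k$ be a vertex. By Lemma \ref{l:push} applied to $J$, the event $[\pi^k_{t+1}\geq1/2]$ has positive probability given $\cF_t$. As $\rho^k/D^k$ is a non-negative martingale, it follows that $\pi^k_t>0$ a.s. Therefore $\delta^k\equiv0$, and $(P-v_k)\cdot(\hat m-m)=0$ a.e. Since $K$ has non-empty interior, this forces $\hat m=m$ and $J^*=J$. In particular $\hat m$ is bounded, so $Z$ is strictly positive and $Q$ is locally equivalent to $\bbW$. This proves \eqref{e:flow}.

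For the last claim, note that $\pi_t$ charges two different vertices. Lemma \ref{l:U} then gives $\pi_t\cdot J^*_t=U(\pi_t)>0$.
\end{proof}

\section{Convergence of the price to the payoff}\label{s:limit}
Consider any equilibrium, with $Q$, $Z$ and $\rho$ as in the proof of Theorem \ref{t:unique}. By Corollary \ref{c:flow}, $Z$ is a stochastic exponential with a bounded integrand. Also $L^i_t/L^i_s\leq e^{r_+(t-s)}Z_t/(Z_s\pi^i_s)$. Hence \eqref{e:entropy} gives
\begin{equation}\label{e:energy}
\bbE^i\Big[\int_s^t|\alpha^i_u|^2du\,\Big|\,\cF^X_s\Big]\leq4\log\frac1{\pi^i_s}+C(t-s),
\end{equation}
where $C$ does not depend on $s$ or $t$.

\subsection{Extreme payoffs}
\begin{theorem}\label{t:vertex}
Let Assumption \ref{a:main} hold and let $v_k$ be a vertex of $K$. In every equilibrium,
\[
\sup_{t\geq0}e^{r_-t}|P^*_t-v_k|<\infty,\qquad\bbP^k\mbox{-a.s.}
\]
In particular, if $\Gamma$ is Bernoulli, then $P^*_t\to\Gamma$ almost surely.
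\end{theorem}
\begin{proof}
Write $J=J^*$, and let $S$ be the event that $\liminf_{t\to\infty}D^i_tJ^i_t>0$ for all $i\neq k$. Since $\pi^iJ^i\leq C$ and $D^i_t\leq e^{-r_-t}$, it suffices to show that $\bbP^k(S)=1$. Put
\[
A_s=\bbE^k\Big[\int_s^\infty e^{-r_-(t-s)}|\alpha^k_t|dt\,\Big|\,\cF^X_s\Big].
\]

By optimality and Proposition \ref{p:insider}, $\bbE^k[D^k_tJ^k_t]\to0$. So \eqref{e:DJ} gives $J^k_s\leq CA_s$. By \eqref{e:energy} with $s=0$ and Fubini's theorem, $\int_0^T\bbE^kA_s\,ds\leq C(1+T)$. Thus $\bbE^kJ^k_{s_j}$ is bounded along some deterministic sequence $s_j\to\infty$, and Fatou's lemma yields
\begin{equation}\label{e:return}
\liminf_{j\to\infty}J^k_{s_j}<\infty,\qquad\bbP^k\mbox{-a.s.}
\end{equation}

Let $S_s=[\min_{i\neq k}J^i_s\geq N]$. For large $N$ we have $\pi^k_s\geq1/2$ on $S_s$, and then $A_s\leq C$ by \eqref{e:energy}. On $S_s$, therefore,
\[
\bbE^k\Big[\sup_{t\geq s}\Big|\int_s^t\frac{D^i_u}{D^i_s}(v_i-P^*_u)\cdot dX_u\Big|\,\Big|\,\cF^X_s\Big]\leq C,
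\]
with $C$ independent of $s$ and $N$. By \eqref{e:DJ} and Markov's inequality, we can fix $N$ so that $\bbP^k(S|\cF^X_s)\geq1/2$ on $S_s$, for every $s$.

The density process of $\bbP^k$ with respect to $Q$ is $\rho^k/(\nu_kD^k)$. On $S_{s+1}$ its value at time $s+1$ is at least $e^{-r_+}/2$ times its value at time $s$. Lemma \ref{l:push} therefore gives, for each $a>0$, a constant $c_a>0$ such that for all $s$
\[
\bbP^k(S|\cF^X_s)\geq\half\bbP^k(S_{s+1}|\cF^X_s)\geq c_a\qquad\mbox{on }[J^k_s\leq a].
\]
In view of \eqref{e:return}, $\bbP^k(S|\cF^X_{s_j})$ almost surely does not tend to zero. L\'evy's zero--one law shows that $\bbP^k(S)=1$.
\end{proof}

\subsection{A payoff that the price never finds}
Let $d=1$, and label the types by their values $-1$, $0$ and $1$. Let $\Phi$ be the standard normal distribution function, and put
\[
f=2\Phi-1,\qquad dY_t=dX_t+\half Y_tdt,\quad Y_0=0.
\]
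Up to a change of units, $f(Y)$ is the pricing rule found in \cite{BB,C} for a symmetric Bernoulli payoff and the constant hazard rate $1/2$. We add a third value to that market without changing its pricing rule.

\begin{theorem}\label{t:example}
Let $\nu_0\in(0,1)$, $\nu_{\pm1}=(1-\nu_0)/2$ and $r_{\pm1}\equiv1/2$. There is a smooth, strictly positive function $r_0$ for which the following hold.
\begin{enumerate}
\item The equilibrium pricing rule is $P^*=f(Y)$.
\item There is an equilibrium in which $\pi^0_t\leq\nu_0$ for all $t$.
\item In every equilibrium, $\bbP^0(\lim_{t\to\infty}P^*_t=0)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u(y)=yf(y)+f'(y)$ and $\lambda=f'(0)$. Since $f''=-yf'$, we have $u'=f$ and $u''+yu'=u$. Also $u(y)$ is the mean of $|y+\zeta|$ for a standard normal $\zeta$, so $u(y)\geq\max(|y|,\lambda)$. For $\eps\in(0,1)$ put
\[
a=\lambda(1-\eps^2/2),\qquad w=u-a>0,\qquad\kappa=\frac a{2w}.
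\]

{\em Step 1. An ODE for the posterior.} Consider
\begin{equation}\label{e:q}
\half q''+\Big(\frac y2+\frac{\kappa qf}{f'}\Big)q'+\kappa q(1-q)=0,\qquad q(0)=\nu_0,\quad q'(0)=0.
\end{equation}
The solution is even. An integrating factor shows that it is strictly decreasing for $y>0$ as long as it is positive. We claim that, for small $\eps$, it has a first positive zero $b$, and that $b=O(\eps)$.

Substitute $y=\eps s$. As $\eps\to0$, we have $\eps^2\kappa(\eps s)\to1/(1+s^2)$ and $f(\eps s)/(\eps f'(\eps s))\to s$, locally uniformly. The limiting equation is
\[
(1+s^2)q''+2sqq'+2q(1-q)=0,
\]
with the same initial conditions. For its solution, $\psi=-(1+s^2)q'$ satisfies
\[
\psi'=2(1-q)\Big(q+\frac{s\psi}{1+s^2}\Big),\qquad\psi(0)=0.
\]
As long as $q>0$, the function $\psi$ increases without exploding, and $q$ decreases. Suppose that $q$ stays positive. If its limit is positive, then $\psi'\geq c$. If its limit is zero, then $\psi'\geq\psi/s$ for large $s$. In both cases $\psi\geq cs$ for large $s$. Then $q\to-\infty$, which is a contradiction. So $q$ reaches zero, and it does so with a non-zero derivative. The claim follows from the continuous dependence of solutions on the coefficients.

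Fix $\eps$ so small that $b$ exists and $f(b)<1-\nu_0$.

{\em Step 2. The hazard rate.} Since $\kappa$ is smooth and bounded, there is a smooth positive function $r_0$ on $\bbR$ such that
\[
r_0(f(y))\geq\half+\kappa(y)=\frac{u(y)}{2w(y)}\quad\mbox{for all }y,\qquad\mbox{with equality for }|y|\leq b.
\]
Let $P=f(Y)$ and $T=\inf\{t:|Y_t|=b\}$. By It\^o's formula, $du(Y)=\half u(Y)dt+P\,dX$. So $J^{\pm1}=u(Y)\mp Y$ are non-negative solutions of \eqref{e:J} for the types $\pm1$. Let $J^0$ solve \eqref{e:J} for type $0$, starting from $w(0)$. Then
\[
d\big(D^0(J^0-w(Y))\big)=D^0\big(r_0(P)w(Y)-\half u(Y)\big)dt.
\]
Hence $J^0\geq w(Y)>0$ at all times, and $J^0=w(Y)$ up to time $T$.

{\em Step 3. The equilibrium.} Define
\[
\pi^0_t=q(Y_{t\wedge T}),\qquad\pi^{\pm1}_t=\half(1-\pi^0_t\pm P_t),\qquad m_t=\pi^0_t\,\frac{\kappa f}{f'}(Y_t).
\]
By the choice of $\eps$, $\pi_t$ is a probability vector. Moreover, $\pi_0=\nu$, $p(\pi)=P$, and $m$ is bounded. Let $Q$ be the law under which $X-\int_0^\cdot m_sds$ is a Brownian motion, and put
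\[
\bar r=\sum_i\pi^ir_i(P)=\half+\kappa(Y)\pi^0.
\]
Under $Q$ the drift of $P$ is $\kappa(Y)\pi^0P$. By \eqref{e:q}, the drift of $\pi^0$ is $-\kappa(Y)\pi^0(1-\pi^0)$. So each $\pi^i$ has drift $(\bar r-r_i(P))\pi^i$, and $\rho=\pi\exp(-\int_0^\cdot\bar r_sds)$ is a plan from $\nu$.

The process $\pi\cdot J$ is bounded before $T$, because $|Y|\leq b$ there. From $T$ onwards it equals $u(Y)-Yf(Y)=f'(Y)$, which is also bounded. Lemma \ref{l:verify} now gives an equilibrium with pricing rule $P$. Its posterior is $\pi$, since $\rho$ is adapted to $X$. This proves (2), and (1) follows from Theorem \ref{t:unique}.

{\em Step 4. Failure of convergence.} Take any equilibrium. Under $\bbP^0$, with $B=X-\int_0^\cdot\alpha^0_sds$,
\[
Y_t^2=t+2\int_0^tY_sdB_s+\int_0^tY_s^2ds+2\int_0^tY_s\alpha^0_sds.
\]
On the event $[Y_t\to0]$ the first two integrals are $o(t)$, so $t^{-1}\int_0^tY_s\alpha^0_sds\to-1/2$. By the Cauchy--Schwarz inequality, $t^{-1}\int_0^t(\alpha^0_s)^2ds\to\infty$ on this event. But \eqref{e:energy} and Fatou's lemma show that the lower limit of this average is finite almost surely. The event is therefore null, which proves (3).
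\end{proof}

In this market the middle value is announced quickly when the price is close to it, so silence is evidence against that value. In the equilibrium of Step 3 we have $\bbP^0(T<\infty)=0$. The insider who knows that $\Gamma=0$ keeps the price inside a fixed band, and her orders convey just enough information to offset the silence. The posterior probability of the truth never rises above its prior. The example also has a time-homogeneous, one-dimensional pricing rule for a payoff that is not Bernoulli, in contrast with the independent case discussed in \cite[Section 3.1]{C}.

\section{Conclusion}\label{s:conc}
We have solved Kyle's model for finitely valued payoffs when the hazard rate of the announcement depends on the payoff and is a positive $C^2$ function of the price. An equilibrium exists, and its pricing rule is the only rule with quotes in $K$ that minimises the insider's expected profit. That profit equals the value $U(\nu)$ of the problem with commitment, and its division among the types is given by $\nabla U(\nu)$.

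Neither inconspicuous trading nor convergence of the price survives the loss of independence in general. The first is replaced by formula \eqref{e:flow}. The second holds for extreme payoffs and can fail for intermediate ones.

We have not treated payoffs with a continuous distribution. Finiteness makes the law of the order flow given $\Gamma$ absolutely continuous in Lemma \ref{l:verify}, and with a continuum of values this would need a separate argument. The hazard rate in Theorem \ref{t:example} is also specially chosen, and we do not know whether the failure of convergence persists when it is perturbed.

\appendix
\section{Proof of Lemma \ref{l:U}}\label{a:U}
(1) Homogeneity is clear, and $U(x)\leq C\|x\|$ follows from \eqref{e:g}. The solution of $\dot\rho=-R(\rho)$ is a plan with $g=0$, which we call the silent plan. Hence $U\geq0$.

Given plans from $x$ and $y$, toss a coin at time zero. With probability $\vartheta=\|x\|/\|x+y\|$, follow the first plan multiplied by $1/\vartheta$. Otherwise follow the second multiplied by $1/(1-\vartheta)$. The result is a plan from $x+y$ whose gain is the sum of the two gains. This proves superadditivity.

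Now let $x_k\to x\neq0$, and let $\rho^k$ be plans from $x_k$ with $g(\rho^k)\geq U(x_k)-1/k$. Each $\rho^k$ is a uniformly bounded martingale minus a uniformly bounded increasing process. By \cite[Theorem 4]{MZ}, quasimartingales with uniformly bounded conditional variation have a subsequence that converges in law, for the topology of convergence in Lebesgue measure, to a c\`adl\`ag process. By Skorokhod's representation we may thus arrange, along a subsequence, that $B^k\to B$ locally uniformly and that $\rho^k_t\to\rho_t$ almost surely for a.e. $t$.

By bounded convergence, three properties pass to the limit at these times: the martingale property of $M^k$, the independence of the increments of $B^k$ from the past of $(\rho^k,B^k)$, and the identity $\|M^k\|=\|x_k\|$. By right continuity they hold at all times, in the usual augmentation of the filtration of $(\rho,B)$. Also $E\rho_0=EM_t=x$. So $\rho$ is a plan from $x$. The integrand in \eqref{e:g} is bounded by $Ce^{-r_-t}|B^k_t|$, and uniform integrability gives $g(\rho^k)\to g(\rho)$. The argument applies to any subsequence, so $U$ is upper semicontinuous. Taking $x_k=x$ gives an optimal plan.

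(2) We first reduce to the case of a plan. Put $\bar r=\|R(\rho)\|/\|\rho\|$ and
\[
Z_s=\frac{\|\rho_s\|}{E\|\rho_0\|}\exp\Big(\int_0^s\bar r_udu\Big).
\]
This is a martingale with mean one, bounded above and away from zero on $[0,t]$. Under $d\tilde Q=Z_tdQ$, the process $\tilde B=B-\int_0^\cdot Z^{-1}d[Z,B]$ is a Brownian motion on $[0,t]$. Let $\tilde\rho=\rho/Z$. Then $p(\tilde\rho)=p(\rho)$, each $\tilde\rho^i/D^i$ is a $\tilde Q$-martingale, and $\|\tilde\rho_s\|=\exp(-\int_0^s\bar r_udu)E\|\rho_0\|$. So on $[0,t]$ the process $\tilde\rho$ satisfies the conditions for a plan from $E\rho_0$.

Since $d[\rho^i,B]=Z\,d[\tilde\rho^i,\tilde B]+\tilde\rho^id[Z,B]$ and $\sum_i\tilde\rho^i(v_i-p(\rho))=0$, we have $dG(\rho)=Z\,dG(\tilde\rho)$. By this and the homogeneity of $U$, the right-hand side of \eqref{e:dpp} is the same for $(\tilde\rho,\tilde Q)$ as for $(\rho,Q)$.

Assume then that $\rho$ is a plan up to time $t$. Choose an $\cF_t$-measurable vector $y$ with rational coordinates such that $(1-\eps)\rho_t\leq y\leq\rho_t$. At time $t$, split $\rho_t$ into $y$ and $\rho_t-y$ by the lottery of part (1). Continue from $y$ with an optimal plan and from the remainder with the silent plan, using independent randomness. Only countably many optimal plans are needed, so no question of measurability arises. We obtain a plan with gain
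\[
E[G_t(\rho)+U(y)]\geq E[G_t(\rho)+(1-\eps)U(\rho_t)].
\]
Letting $\eps\to0$ proves \eqref{e:dpp}.

Conversely, let $\rho$ be any plan. Under a regular conditional law given $(\rho_s,B_s)_{s\leq t}$, the pair $(\rho_{t+\cdot},B_{t+\cdot}-B_t)$ is almost surely a plan from $\rho_t$. Hence $g(\rho)\leq E[G_t(\rho)+U(\rho_t)]$, which gives equality in \eqref{e:dpp} for optimal plans.

(3) Let $\xi$ be a unit vector with $\xi\cdot(p(x)-p(y))=|p(x)-p(y)|$, and let $0<t\leq1$. Apply Lemma \ref{l:backward} with $\chi=2x$ on $[\xi\cdot B_t>0]$ and $\chi=2y$ otherwise. The martingale $M$ differs from $(E[\chi|\cF_s])_{s\leq t}$ by a martingale bounded by $Ct$, whose contribution to $EG_t(\rho)$ is $O(t^{3/2})$. Since $\|\chi\|$ is constant,
\[
EG_t(\rho)=\sum_iv_i\cdot E[\chi^iB_t]+O(t^{3/2})\geq c\sqrt t\,|p(x)-p(y)|-Ct.
\]
Moreover, $EU(\chi)=U(x)+U(y)$ and $U(E\rho_0)\leq e^{r_+t}U(x+y)\leq U(x+y)+Ct$. By \eqref{e:dpp},
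\[
U(x+y)-U(x)-U(y)\geq c\sqrt t\,|p(x)-p(y)|-Ct,
\]
with constants independent of $x$, $y$ and $t$. If $p(x)\neq p(y)$, take $\sqrt t$ to be a small fixed multiple of $|p(x)-p(y)|$, which is possible because $K$ is bounded. If $p(x)=p(y)$, the claim is superadditivity. \qed

\section{Proof of Proposition \ref{p:lower}}\label{a:lower}
It suffices to show that $z\in\cJ$. Indeed, for $\bbW$-a.e. history up to time $t$, the continuation of $P$ is a pricing rule for which the solution of \eqref{e:J} from $J_t$ stays non-negative. The case of time zero then gives $J_t\in\cJ$ a.s. for each $t$. Since $J$ is continuous and $\cJ$ is closed, the claim follows.

Let $\rho$ be a plan from some $x\neq0$, and fix $T$. We let the insider follow this plan while trading against any discrepancy between the quoted price and $p(\rho)$. Since $P$ is only measurable, she reacts with a delay $\eta>0$. Put $\sgn\theta=\theta/|\theta|$, with $\sgn0=0$. On the space of the plan define
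\[
X=B+\int_0^\cdot\beta_sds,\qquad\theta_t=P_t(X)-p(\rho_t),\qquad\beta_t=-\gamma\|J_{t-\eta}\|\sgn(\theta_{t-\eta})\chf_{[t\geq\eta]},
\]
where $J$ solves \eqref{e:J} along $X$, starting from $z$. These equations are solved successively on intervals of length $\eta$.

Since $|\beta_t|\leq\gamma\sup_{s\leq t}\|J_s\|$, Gronwall's inequality gives
\[
E\sup_{t\leq T}|J_t|^2\leq C,\qquad E|J_t-J_{t-\eta}|^2\leq C\eta\quad(\eta\leq t\leq T),
\]
with $C$ independent of $\eta$. The laws of $X$ on $[0,T]$ therefore have uniformly bounded relative entropy with respect to $\bbW$. In particular they are absolutely continuous, so $J\geq0$ along $X$, and their densities are uniformly integrable.

The functional $\int_\eta^T|P_t-P_{t-\eta}|^2dt$ is bounded. It tends to zero on every path as $\eta\to0$, by the continuity of translations in $L^2$. By uniform integrability, its expectation under the above laws also tends to zero. The same holds for $p(\rho)$, which does not depend on $\eta$. Consequently,
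\begin{equation}\label{e:delay}
\lim_{\eta\to0}E\int_\eta^T|\theta_t-\theta_{t-\eta}|^2dt=0.
\end{equation}

Now apply \eqref{e:product}. We have $\sum_i\sigma^i=0$ and $\theta_t\cdot\sgn(\theta_{t-\eta})\geq|\theta_t|-2|\theta_t-\theta_{t-\eta}|$. For $t\geq\eta$ the expression in braces is therefore at most
\[
\gamma\|\rho_t\|\Big(\|J_t\||\theta_t|-\|J_{t-\eta}\|\,\theta_t\cdot\sgn(\theta_{t-\eta})\Big)\leq C\Big(\|J_t-J_{t-\eta}\|+\|J_{t-\eta}\||\theta_t-\theta_{t-\eta}|\Big).
\]
By \eqref{e:delay} and the moment bounds, the expected integral of the right-hand side tends to zero. The interval $[0,\eta]$ contributes $O(\eta)$. Hence
\[
0\leq E[\rho_T\cdot J_T]\leq x\cdot z-EG_T(\rho)+o(1)\qquad\mbox{as }\eta\to0.
\]
Letting $\eta\to0$ and then $T\to\infty$ gives $x\cdot z\geq g(\rho)$. Since $x$ and the plan were arbitrary, $z\in\cJ$. \qed

\end{document}
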